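\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\bo}{\bar\omega}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Column-Wise Multiprocessor Approximate Message Passing\\ with Any Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Column-wise multiprocessor approximate message passing (C-MP-AMP) solves a linear inverse problem whose $n\times N$ Gaussian matrix is split among $P$ processors. Ma, Lu, and Baron proved that it concentrates around a state evolution (SE) when $P$ is fixed and communication is synchronous. We prove concentration with constants that do not depend on $P$, on the partition, or on the delays, for every $P\le N$ and a bounded number of updates per processor. For denoisers with Lipschitz derivative, the average loss over any $k$ coordinates deviates from SE by $\e$ with probability at most $Ce^{-\kappa k\e^2}$, and this exponent is optimal. A weaker exponential bound covers denoisers with kinks. We also find the threshold for an adversary who chooses the delays after seeing the data: for $N\asymp n$, SE holds for all schedules simultaneously if $P=o(\sqrt n)$, and it can fail once $P\asymp\sqrt n$. A fusion center raises this threshold to $n$, up to a logarithmic factor.
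\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\R^N$ is to be recovered from $n$ noisy linear measurements, and that the columns of the measurement matrix are spread over $P$ processors:
\begin{equation}\label{eq:model}
y=Ax+w=\sum_{p=1}^PA_px_p+w .
\end{equation}
Processor $p$ holds $A_p\in\R^{n\times N_p}$ and estimates $x_p$. The savings in storage and time grow with $P$, so one would like a guarantee that does not deteriorate with $P$. Such a guarantee should also tolerate delays, since a large network seldom works in lockstep.

Approximate message passing (AMP) \cite{DMM} solves \eqref{eq:model} on one processor. For Gaussian $A$ its error is described by a scalar recursion called state evolution (SE) \cite{BM}, and Rush and Venkataramanan \cite{RV} proved exponential concentration around this recursion. Ma, Lu, and Baron \cite{MLB} introduced column-wise multiprocessor AMP (C-MP-AMP) and extended the concentration result to it. Their theorem, which is the closest earlier work, treats a fixed number of synchronized processors, each holding a constant fraction of the columns.

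Several later results concern distributed or partial updates. Gerbelot and Berthier \cite{GB} proved SE for iterations indexed by a fixed graph, and Takeuchi \cite{Tak} did so for a decentralized algorithm on a fixed tree. Rossetti {\em et al.}~\cite{RNR} treated stragglers and partial updates over a fixed number of rounds. These theorems are asymptotic. Sequential versions of message passing were proposed in \cite{CKZ,SwAMP} and studied by methods of statistical physics in \cite{CLO}. Dandi {\em et al.}~\cite{DGPZ} analyzed sequential spin dynamics through a bounded number of blocks, and pointed out that Gaussian conditioning does not appear to handle a number of projections proportional to the dimension.

Finite-sample theory has also advanced. Li and Wei \cite{LW} follow centralized AMP for sparse and robust regression over polynomially many iterations. Reeves \cite{Ree} gives a dimension-free coupling for general first-order methods, with a constant that is exponential in the number of matrix-vector products. Neither result is uniform in $P$. A network in which each processor makes $T$ updates can form $PT$ different residuals, each depending on all earlier ones, and $PT$ can exceed $n$.

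Our goal is to remove the dependence on $P$ from the theorem of \cite{MLB}. We show that ({\em i}) for every partition and every fixed pattern of delays, C-MP-AMP concentrates around SE with the same constants, and with the optimal exponent for smooth denoisers, and ({\em ii}) when the delays are chosen adversarially, the worst-case deviation from SE has order $P/\sqrt n$ for $P\lesssim\sqrt n$.

The proof does not use Gaussian conditioning. We bound the response of the network to a perturbation uniformly in $P$, show by integration by parts that the feedback of a coordinate on itself cancels, and conclude by Stein's method. Several ingredients come from elsewhere. Integration by parts in resolvents is standard in random matrix theory \cite{PS}, and Chatterjee \cite{Cha} applied Stein's method to the local fields of spin glasses. Norms of masked Gram matrices were studied by Levina and Vershynin \cite{LV}. For denoisers with kinks we use Maurey's sampling argument \cite{Pis81}.

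Section~\ref{sec:algo} describes the algorithm and states Theorems~\ref{thm:main} and~\ref{thm:adv}. Section~\ref{sec:proof} derives both from two stability lemmas and a main concentration lemma (Lemma~\ref{lem:main}), which is proved in Section~\ref{sec:mainproof}. The appendix collects standard tools.

\section{Asynchronous C-MP-AMP and State Evolution}\label{sec:algo}

\subsection{Review of C-MP-AMP}

In C-MP-AMP, Processor $p$ maintains an estimate of $x_p$ and a message $r_p\in\R^n$ that estimates $A_px_p$. A fusion center periodically distributes the sum of the messages. In between, each processor runs $\hat k$ AMP iterations while the messages of the others stay frozen.

A loss $\phi:\R^2\to\R$ is called PL(2) if $|\phi(a)-\phi(b)|\le L_\phi(1+\|a\|+\|b\|)\|a-b\|$ for some $L_\phi$. For fixed $P$ and fixed ratios $n/N_p$, Theorem~1 of \cite{MLB} states that the average PL(2) loss of a processor differs from its SE prediction by $\e$ with probability at most $Ce^{-\kappa n\e^2}$. The constants there depend on $P$, on the ratios, and on the iteration.

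\subsection{C-MP-AMP with Arbitrary Delays}

We use the usual model of asynchronous iterations \cite{BT}. Processor $p$ makes updates $(p,1),\dots,(p,T_p)$, where $T_p\le T$. A {\em schedule} specifies the version $\theta(p,t,u)\in\{0,\dots,T_u\}$ of the message of Processor $u$ that is used in update $(p,t)$. We require only that $\theta(p,t,p)=t-1$, and that the updates can be ordered so that every message is computed before it is used.

\begin{algorithm}[h]
\caption{C-MP-AMP with schedule $\theta$}\label{alg}
\textbf{Initialization:} $x_p^0=0$ and $r_p^0=0$ for all $p$.\\
\textbf{Update $(p,t)$:}
\begin{align*}
z_p^t&=y-\sum_{u=1}^Pr_u^{\theta(p,t,u)},& s_p^t&=x_p^{t-1}+A_p^*z_p^t,\\
x_p^t&=\eta_{p,t}(s_p^t),& r_p^t&=A_px_p^t-\frac{z_p^t}{n}\sum_{i=1}^{N_p}\eta_{p,t}'([s_p^t]_i).
\end{align*}
\end{algorithm}

In Algorithm~\ref{alg}, $^*$ denotes transposition and the denoisers $\eta_{p,t}$ act entrywise. The synchronous algorithm of \cite{MLB} has $\theta(p,t,u)=\hat k\lfloor(t-1)/\hat k\rfloor$ for $u\ne p$.

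More generally, a {\em fusion center schedule} is one that arises as follows. The center stores the last message posted by each processor, initially zero. A processor may post its message once after each update. It may fetch the stored sum of the other messages once before each update, and otherwise it reuses its previous sum, initially zero. The operations of different processors are interleaved arbitrarily.

\subsection{Performance Guarantee}

Let $X$ have the law of a signal entry, let $Z\sim\mathcal N(0,1)$ be independent of $X$, and let $\sigma_w^2=\E w_1^2$. The SE starts from $(\sigma_p^0)^2=(N_p/n)\E X^2$ and follows the schedule:
\begin{equation}\label{eq:SE}
(\tau_p^t)^2=\sigma_w^2+\sum_{u=1}^P\big(\sigma_u^{\theta(p,t,u)}\big)^2,\qquad
(\sigma_p^t)^2=\frac{N_p}{n}\,\E\big(\eta_{p,t}(X+\tau_p^tZ)-X\big)^2 .
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(A1)] $A$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and $N\le n/\delta$ for a constant $\delta>0$. Each of $x$ and $w$ has i.i.d.\ sub-Gaussian entries, and $A,x,w$ are independent.
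\item[(A2)] For a constant $L\ge1$, each denoiser $\eta$ is deterministic and $L$-Lipschitz, with $|\eta(0)|\le L$. After at most $J$ {\em break points} are removed from $\R$, the derivative $\eta'$ is $L$-Lipschitz on each remaining interval. At a break point, $\eta'$ is given any value in $[-L,L]$.
\item[(A3)] $\tau_p^t\ge\tau_0$ for a constant $\tau_0>0$.
\end{itemize}
Assumption (A3) holds with $\tau_0=\sigma_w$ whenever there is noise. The class (A2) is the one considered in \cite{RV,MLB}. Posterior-mean denoisers for bounded priors have $J=0$, and soft thresholding has $J=2$.

Let $p(i)$ be the processor that holds coordinate $i$, and let $x_i^t$ be its $t$th estimate of $x_i$. For a nonempty set $I\subseteq\{1,\dots,N\}$ and times $1\le t_i\le T_{p(i)}$, define the deviation from SE by
\[
\cD=\bigg|\frac1{|I|}\sum_{i\in I}\Big(\phi(x_i^{t_i},x_i)-\E\,\phi\big(\eta_{p(i),t_i}(X+\tau_{p(i)}^{t_i}Z),X\big)\Big)\bigg| .
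\]

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and let $\phi$ be PL(2). There are $C_0,\kappa>0$, depending only on $\delta,T,L,J,\tau_0,\phi$ and the laws of $X$ and $w_1$, with the following property. For every $n$, every $P\le N$, every partition, every deterministic choice of the schedule, of $I$ and of $(t_i)$, and every $\e\in(0,1)$:
\begin{enumerate}
\item[(a)] If $J=0$, then $\PP(\cD\ge\e)\le C_0e^{-\kappa|I|\e^2}$.
\item[(b)] For any $J$, if $|I|\e^4\ge C_0\sqrt n\log n$, then $\PP(\cD\ge\e)\le C_0e^{-\kappa|I|\e^5}$.
\end{enumerate}
\end{thm}

Next we let the schedule depend on the data. Fix the denoisers, and take $T_p=t_i=T$ and $I=\{1,\dots,N\}$. Let $\cD^{\rm all}$ be the maximum of $\cD$ over all schedules, each compared with its own SE. Let $\cD^{\rm fc}$ be the maximum over fusion center schedules.

\begin{thm}\label{thm:adv}
Assume (A1), (A2), and $\sigma_w>0$.
\begin{enumerate}
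\item[(a)] If $J=0$, then for $\e\in(0,1)$, with constants as in Theorem~\ref{thm:main},
\[
\PP(\cD^{\rm all}\ge\e)\le C_0e^{C_0P^2-\kappa N\e^2},\qquad
\PP(\cD^{\rm fc}\ge\e)\le C_0e^{C_0P\log(2P)-\kappa N\e^2}.
\]
For any $J$ the same bounds hold with $\e^5$ in place of $\e^2$, provided $N\e^4\ge C_0\sqrt n\log n$.
\item[(b)] Let $P$ be even, $N_p=N/P$, $T=2$, $\eta_{p,1}\equiv1$, $\eta_{p,2}(s)=s$, and $\phi(a,b)=a-b$. There are absolute constants $c,C>0$ such that, with probability at least $1-C/P-C/n$,
\[
\cD^{\rm all}\ge cP/\sqrt n\qquad\text{and}\qquad \cD^{\rm fc}\ge c\sqrt{P/n}.
\]
\end{enumerate}
\end{thm}

{\em Remark 1: Each processor concentrates like an i.i.d.\ sample of its own size.} Theorem~\ref{thm:main}(a) gives $C_0e^{-\kappa N_p\e^2}$ for the loss of Processor $p$, however small $N_p$ is. It gives $C_0e^{-\kappa N\e^2}$ for the loss of the whole network, even when $P=N$. The exponent is optimal up to the value of $\kappa$: if $\phi(a,b)=b$ and $X$ is standard normal, then $\cD$ has the law of $|Z|/\sqrt{|I|}$.

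{\em Remark 2: The threshold for adversarial delays is $P\asymp\sqrt n$.} Let $N\asymp n$. If $P=o(\sqrt n)$, then SE holds even when the schedule is chosen with full knowledge of $(A,x,w)$. By Theorem~\ref{thm:adv}(b), this is false in general for $P\asymp\sqrt n$. With a fusion center, $P\log P=o(n)$ suffices and $P\asymp n$ does not.

{\em Remark 3: Scope of the improvement.} For $J=0$, Theorem~\ref{thm:main} contains the theorem of \cite{MLB}. For denoisers with kinks, part (b) gains uniformity in $P$ and in the schedule, but it does not recover the power $\e^2$ that \cite{MLB} has for fixed $P$. As in \cite{MLB}, the matrix is Gaussian and the dependence of the constants on $T$ is not tracked.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:adv}}\label{sec:proof}

\subsection{Proof Notations}

The constants $C,c>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the quantities listed in Theorem~\ref{thm:main}. We may assume that $n$ exceeds such a constant. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

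A {\em site} is a pair $e=(i,t)$ with $0\le t\le T_{p(i)}$. It is {\em initial} if $t=0$. Let $\cE$ be the set of sites and $\cE_i$ the set of sites of coordinate $i$, so that $|\cE|\lesssim n$ and $|\cE_i|\lesssim1$. Fix a total order $\prec$ on $\cE$ that puts the initial sites first and then follows the order of the updates.

For $e=(i,t)$, let $x_e=x_i$ and let $a_e=a_i$ be the $i$th column of $A$. If $t\ge1$, put $\eta_e=\eta_{p(i),t}$ and $\tau_e=\tau_{p(i)}^t$. If $t=0$, put $\eta_e=0$ and $\tau_e=\tau_0$. Let $\sA$ be the $n\times|\cE|$ matrix with columns $a_e$, and let $\Gamma=\sA^*\sA$. Note that $\|\sA\|\lesssim\|A\|$.

The schedule is encoded by a strictly lower triangular matrix $M$ indexed by $\cE$. We set $M_{ef}=1$ if $e=(i,t)$ with $t\ge1$ and $f=(j,\theta(p(i),t,p(j)))$ for some $j$. All other entries are zero. For any matrix $U$ indexed by $\cE$, let $U^\circ$ keep the diagonal blocks $\cE_i\times\cE_i$ and vanish elsewhere. Given functions $\beta_e$, equal to zero at initial sites, consider the recursion
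\begin{equation}\label{eq:rec}
\begin{aligned}
z^e&=w-\sum_fM_{ef}\Big(a_fq_f-\frac{b_f}{n}z^f\Big),& h_e&=a_e^*z^e+(M^\circ q)_e,\\
q_e&=\eta_e(x_e+h_e)-x_e,& b_e&=\beta_e(x_e+h_e).
\end{aligned}
\end{equation}
For $\beta_e=\eta_e'$ this is Algorithm~\ref{alg}, with $q_e=x_i^t-x_i$ and, for $t\geq1$, $z^e=z_{p(i)}^t$. At non-initial sites, \eqref{eq:SE} reads
\begin{equation}\label{eq:SE2}
\tau_e^2=\sigma_w^2+\frac1n\sum_fM_{ef}\,\E\big(\eta_f(X+\tau_fZ)-X\big)^2 .
\end{equation}
Thus $\tau_e^2\lesssim1+n^{-1}\sum_{f\prec e}\tau_f^2$, and $\tau_e\lesssim1$ by Lemma~\ref{lem:gron}.

We call \eqref{eq:rec} {\em regular} with parameter $L_2\ge1$ if
\begin{itemize}
\item $|\eta_e(0)|\le2L$, $|\eta_e'|\le L$, and $\eta_e'$ is $L_2$-Lipschitz;
\item each $\beta_e$ is $L$-Lipschitz, and $\sum_e\sup|\beta_e|\le L|\cE|$.
\end{itemize}
Implied constants never depend on $L_2$. We write $\rho=L_2/\sqrt n$.

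Let $B=\diag(b_e)$, and define the strictly lower triangular matrices
\[
K=(\Id-MB/n)^{-1}M,\qquad W=M^\circ-K\circ\Gamma,\qquad W_0=M^\circ-M\circ\Gamma .
\]
Then $(\Id-MB/n)^{-1}=\Id+KB/n$ and $K-M=KBM/n$. We always have $\|b\|_1\le L|\cE|$. Expanding the inverse over increasing chains of sites therefore gives $|K_{ef}|\le\prod_g(1+|b_g|/n)\lesssim1$. Solving the first equation of \eqref{eq:rec} gives
\begin{equation}\label{eq:solved}
z^e=\mathsf c_ew-\sum_fK_{ef}a_fq_f,\qquad h=\mathsf c\circ\sA^*w+Wq,
\end{equation}
where $\mathsf c=(\Id+KB/n)\mathbf 1$ has bounded entries.

In Sections~\ref{sec:stab}, \ref{sec:mainlem}, and \ref{sec:mainproof}, only $A$ is random. The vectors $x$ and $w$ are fixed there and satisfy $\|x\|^2+\|w\|^2\lesssim n$. We put
\[
\bo_i=1+|x_i|,\qquad \omega_i=\bo_i+\sum_{e\in\cE_i}|h_e| ,
\]
and write $\bo_e=\bo_i$ for $e\in\cE_i$. Note that $|q_e|\lesssim\omega_i$ for $e\in\cE_i$.

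\subsection{Stability Lemmas}\label{sec:stab}

A bound obtained update by update would grow exponentially in $PT$. The first lemma avoids this by treating a small constant fraction of all sites at once.

\begin{lem}\label{lem:stab}
There is a compact set $\Omega_0$ of matrices, determined by the partition and the schedule, with $\PP(A\notin\Omega_0)\le Ce^{-cn}$, such that the following holds on its closed $c$-neighborhood $\Omega$ in Frobenius norm. Let $\|b\|_1\le L|\cE|$, let $\tilde D$ be diagonal with $\|\tilde D\|\le L$, and let $\tilde R$ be strictly lower triangular with columns of norm $O(n^{-1/2})$. Then
\[
\|A\|+\|W\|+\|(\Id-W\tilde D-\tilde R)^{-1}\|\lesssim1 .
\]
Consequently, for Algorithm~\ref{alg} and for every regular recursion, $\|h\|+\|q\|+\max_e\|z^e\|\lesssim\sqrt n$ on $\Omega$.
\end{lem}

\begin{proof}
For unit vectors $u,v\in\R^{\cE}$, put $Q_{ij}=\sum_{e\in\cE_i,f\in\cE_j}u_eM_{ef}v_f$. Then $\|Q\|_F\le T+1$ and
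\[
u^*W_0v=-\frac1n\sum_{\alpha=1}^n\big(\mathsf g_\alpha^*Q\mathsf g_\alpha-\operatorname{tr}Q\big),
\]
where the $\mathsf g_\alpha$ are the rows of $\sqrt nA$. Let $W_0[U]$ be the principal submatrix on $U\subseteq\cE$. Lemma~\ref{lem:conc}(ii) and a $1/4$-net of the unit sphere of $\R^U$, of size at most $9^{|U|}$, give
\[
\PP(\|W_0[U]\|>2s)\le2\cdot81^{|U|}e^{-cn\min(s,s^2)} .
\]
Let $\Omega_0$ be the set on which $\|A\|\le C$, $\|W_0\|\le C$, and $\|W_0[U]\|\le1/(8L)$ for all intervals $U$ of at most $c_1n$ sites. There are $O(n^2)$ intervals, so the probability bound holds for large $C$ and small $c_1$. On sets where $\|A\|$ is bounded, $A\mapsto W_0$ is $O(1)$-Lipschitz in Frobenius norm. Hence the three bounds hold on $\Omega$ with their right sides doubled, if $c$ is small.

Next,
\begin{equation}\label{eq:schur}
W_0-W=(KBM/n)\circ\Gamma=\frac1n\sum_gb_g\diag(K_{\cdot g})\,\Gamma\,\diag(M_{g\cdot}).
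\end{equation}
This gives $\|W\|\lesssim1$. The term $g$ contributes to entry $(e,f)$ only if $f\prec g\prec e$. For an interval $U$ we therefore have $\|(W-W_0)[U]\|\lesssim\sum_{g\in U}|b_g|/n$. Also $\|\tilde R[U]\|\lesssim\sqrt{|U|/n}$.

Give site $g$ the weight $(1+|b_g|)/n$. The total weight is $O(1)$. So $\cE$ splits greedily into $O(1)$ intervals, each of which is a single site or has weight below a small constant. The corresponding diagonal blocks of $W\tilde D+\tilde R$ have norm at most $1/2$, and they vanish for single sites. Forward substitution over these $O(1)$ blocks bounds the inverse.

Finally, $q=\tilde Dh+(\eta_e(x_e)-x_e)_e$, where $\tilde D$ consists of difference quotients of the denoisers. Inserting this in \eqref{eq:solved} bounds $h$, and then $q$ and $z^e$.
\end{proof}

For a regular recursion, define
\[
d_e=\eta_e'(x_e+h_e),\quad D=\diag(d_e),\quad G=(\Id-WD)^{-1},\quad Y=DG,\quad R_{ef}=\frac1nK_{ef}\,a_e^*z^f .
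\]
On $\Omega$, the lower triangular matrices $G$ and $Y$ have bounded norm. The columns of $R$ have norm $O(n^{-1/2})$, so $\|R\|_F\lesssim1$. All these quantities are locally Lipschitz in $A$, and statements about derivatives are meant almost everywhere. A dot denotes the derivative in a direction $V\in\R^{n\times N}$, whose columns $v_e=v_i$ are indexed like those of $A$. We write $\partial_{\alpha i}=\partial/\partial A_{\alpha i}$.

\begin{lem}\label{lem:der}
For a regular recursion, put $\xi_e=v_e^*z^e$ and $\xi'_e=-\sum_fK_{ef}(a_e^*v_f)q_f$. Then
\begin{gather}
\dot z^e=-\sum_fK_{ef}\Big(v_fq_f+a_fd_f\dot h_f-\frac{\dot b_f}{n}z^f\Big),\qquad \dot h=G(\xi+\xi'+R\dot b),\label{eq:dh}\\
\dot Y=-Y(K\circ\dot\Gamma)Y-Y(\dot K\circ\Gamma)Y+(\Id+YW)\dot DG .\label{eq:dY}
\end{gather}
On $\Omega$ we have
\begin{gather}
\|\dot h\|+\max_e\|\dot z^e\|+L_2^{-1}\|\dot Y\|_F\lesssim\sqrt n\,\|V\|_F,\label{eq:lip}\\
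\max_{e,f}|\dot K_{ef}|+\|\dot K\circ\Gamma\|\lesssim\frac{\|\dot h\|}{\sqrt n},\qquad
\sum_{\alpha}\|\partial_{\alpha i}h\|^2\lesssim n\omega_i^2 .\label{eq:loc}
\end{gather}
\end{lem}

\begin{proof}
The identities follow by differentiating \eqref{eq:rec} and the definition of $Y$. Since $|\dot b_e|\le L|\dot h_e|$, we can write $\dot b=\tilde D\dot h$ with $\tilde D$ diagonal and $\|\tilde D\|\le L$. Then $(\Id-WD-R\tilde D)\dot h=\xi+\xi'$, and Lemma~\ref{lem:stab} gives $\|\dot h\|\lesssim\|\xi\|+\|\xi'\|$. Both terms are $O(\sqrt n\|V\|_F)$. For $\xi'$, this holds because the matrix $(K_{ef}a_e^*v_f)$ has Frobenius norm $O(\|V\|_F)$. The bound on $\dot z^e$ now follows from \eqref{eq:dh}.

We have $\dot K=K\dot BK/n$ and $\|\dot b\|_1\lesssim\sqrt n\|\dot h\|$. An expansion as in \eqref{eq:schur} gives the first bound in \eqref{eq:loc}. The bound on $\dot Y$ then follows from \eqref{eq:dY}, using $\|\Gamma\|_F\lesssim\sqrt n$ and $\|\dot D\|_F\le L_2\|\dot h\|$.

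For the derivative $\partial_{\alpha i}$ we have
\begin{equation}\label{eq:entry}
\xi_e=z_\alpha^e\mathbf 1\{e\in\cE_i\},\qquad \xi_e'=-\sA_{\alpha e}\zeta_e,\qquad\text{where}\quad \zeta_e=\sum_{g\in\cE_i}K_{eg}q_g=O(\omega_i).
\end{equation}
Summing $\|\xi\|^2+\|\xi'\|^2$ over $\alpha$ proves the last bound.
\end{proof}

\subsection{Main Concentration Lemma}\label{sec:mainlem}

Let $\chi(A)=(1-\operatorname{dist}_F(A,\Omega_0)/c)_+$. This function is $O(1)$-Lipschitz, equals one on $\Omega_0$, and vanishes off $\Omega$. For a function $F$ of $A$, write
\[
\av F=\E[\chi F],\qquad |F|_r=\big(\E[\mathbf 1_\Omega\|F\|^r]\big)^{1/r}.
\]
Suppose that $F$ is real, locally Lipschitz, and satisfies $|F|+\|\nabla F\|\le\ell$ on $\Omega$, where $\nabla F\in\R^{nN}$. Then $\chi F$ is $O(\ell)$-Lipschitz everywhere, and Lemma~\ref{lem:conc}(i) gives
\begin{equation}\label{eq:conc}
|F-\av F|_4\lesssim\ell/\sqrt n,\qquad \PP\big(A\in\Omega_0,\ |F-\av F|>s\big)\le2e^{-cns^2/\ell^2}.
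\end{equation}

Two kinds of error enter the main lemma. The first measures how far $b$ is from the correct Onsager coefficients $d$:
\[
\Theta=M(D-B)M/n,\qquad m_e=\max_{f\preceq e}\max_g|\Theta_{fg}|,\qquad \mu_e=\av{m_e}.
\]
The numbers $\mu_e$ are nondecreasing in $e$, and they vanish when $\beta_f=\eta_f'$ for all $f$. The second measures how atypical $x$ and $w$ are. It is zero at initial sites, and otherwise
\[
\Delta_e=\bigg|\frac{\|w\|^2}n+\frac1n\sum_fM_{ef}\,\E_Z\big(\eta_f(x_f+\tau_fZ)-x_f\big)^2-\tau_e^2\bigg| .
\]
Put $S=\{(i,t_i):i\in I\}$, $\bar\Delta^2=n^{-1}\sum_e\Delta_e^2$, and $\Delta_S^2=|I|^{-1}\sum_{e\in S}\Delta_e^2$.

\begin{lem}\label{lem:main}
Consider a regular recursion and any numbers $\tau_e\in[\tau_0,C]$.
\begin{enumerate}
\item[(a)] There are numbers $\gamma_e\ge0$ with $\sum_e\gamma_e^2\lesssim1$ such that the following holds at every non-initial site $e$. If $\varphi$ is locally Lipschitz, and either $|\varphi'(s)|\le\bo_e+|s|$, or $|\varphi|\le1$ and $|\varphi'|\le L_2$, then
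\[
\big|\av{\varphi(h_e)-\E\varphi(\tau_eZ)}\big|\lesssim\bo_e^2(\rho+\mu_e)+\bo_e(\Delta_e+\bar\Delta+\gamma_e).
\]
\item[(b)] Let $\varphi_e(s)=\phi(\eta_e(x_e+s),x_e)$. Suppose that $\sum_{i\in I}x_i^2\lesssim|I|$ and $2/|I|\le\e^2\le1$. With probability at least $1-Ce^{-c|I|\e^2}$, we have $\sum_{e\in S}h_e^2\lesssim|I|$ and
\[
\bigg|\frac1{|I|}\sum_{e\in S}\big(\varphi_e(h_e)-\E\varphi_e(\tau_eZ)\big)\bigg|\lesssim\e+\rho+\max_e\mu_e+\bar\Delta+\Delta_S .
\]
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to bound $\PP(\cD>C\e)$ and then rescale $\e$. We may assume $|I|\e^2\ge2$ in (a) and $|I|\e^5\ge2$ in (b), since otherwise the claims are trivial.

We first deal with $x$ and $w$. By \eqref{eq:SE2}, $n\Delta_e$ is the absolute value of a sum of $O(n)$ independent centered sub-exponential variables. Take $r=|I|\e^2\lesssim n$. Lemma~\ref{lem:conc}(iii) gives $(\E\Delta_e^r)^{1/r}\lesssim\sqrt{r/n}\lesssim\e$. By Minkowski's inequality in $L^{r/2}$, the same bound holds for $\bar\Delta$ and $\Delta_S$. Markov's and Bernstein's inequalities now show that, with probability at least $1-Ce^{-c|I|\e^2}$,
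\begin{equation}\label{eq:data}
\begin{gathered}
\|x\|^2+\|w\|^2\lesssim n,\qquad\sum_{i\in I}x_i^2\lesssim|I|,\qquad\bar\Delta+\Delta_S\lesssim\e,\\
\bigg|\frac1{|I|}\sum_{e\in S}\Big(\E_Z\varphi_e(\tau_eZ)-\E\phi(\eta_e(X+\tau_eZ),X)\Big)\bigg|\le\e .
\end{gathered}
\end{equation}
We condition on such $x$ and $w$.

\medskip\noindent\textbf{(a)} Algorithm~\ref{alg} is regular with $L_2=L$ and $\mu_e=0$. Also $\rho\lesssim|I|^{-1/2}\le\e$. The claim follows from Lemma~\ref{lem:main}(b) and \eqref{eq:data}.

\medskip\noindent\textbf{(b)} The algorithm may now be discontinuous in $A$. We compare it with a finite family of regular recursions whose Onsager coefficients are constant.

{\em The family.} Let $\varsigma=\e^{3/2}(\delta|I|/n)^{1/2}\le\e^{3/2}$. Replace $\eta_e(s)$ by the average of $\eta_e$ over $[s-\varsigma,s+\varsigma]$, and keep the numbers $\tau_e$. This changes the denoisers by at most $L\varsigma$, so \eqref{eq:data} persists up to constants. We may take $L_2=L/\varsigma\geq1/\e$, and then $\rho\lesssim(|I|\e^3)^{-1/2}\le\e$.

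An {\em atom} is the zero vector or $\pm L|\cE|$ times the coordinate vector of a non-initial site. Let $\cB$ be the set of averages of $k_0=\lceil\varsigma^{-2}\log n\rceil$ atoms. For $b\in\cB$, the smoothed denoisers and the constant functions $\beta_e\equiv b_e$ define a regular recursion. The hypothesis of (b) gives
\[
\log(|\cE||\cB|)\lesssim\varsigma^{-2}\log^2n\lesssim|I|\e^5/C_0^2 .
\]

Let $\iota_e:\R\to[0,1]$ be $1/\e$-Lipschitz, equal to one within $2\e$ of a break point at site $e$, and zero at distance more than $3\e$ from all of them. At initial sites $\iota_e=0$. Put $\pi_e=n^{-1}\sum_{f\prec e}\iota_f(x_f+h_f)$. By \eqref{eq:lip}, the bounds \eqref{eq:conc} apply to $m_e$ and $\pi_e$ with $\ell\lesssim1/\varsigma$. Note that $n\e^2\varsigma^2=\delta|I|\e^5$. For $C_0$ large, a union bound therefore gives an event of probability at least $1-Ce^{-c|I|\e^5}$ on which $A\in\Omega_0$ and, for every $b\in\cB$, the conclusion of Lemma~\ref{lem:main}(b) holds and
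\begin{equation}\label{eq:net}
|m_e-\mu_e|\le\e,\qquad|\pi_e-\av{\pi_e}|\le\e\qquad\text{for all }e .
\end{equation}
Fix $A$ in this event. Hats will denote the quantities produced by Algorithm~\ref{alg} itself.

{\em Choice of $b$.} The vector $\hat b$ lies in the convex hull of the atoms. Let $b$ be the average of $k_0$ i.i.d.\ random atoms with mean $\hat b$, and put $o^e=n^{-1}\sum_fM_{ef}(\hat b_f-b_f)\hat z^f$. Consider the $O(n^2)$ vectors and scalars
\[
o^e/\sqrt n\quad(e\in\cE),\qquad (a_e^*o^e)_{e\in\cE}/\sqrt n,\qquad (M(\hat B-B)M)_{eg}/n\quad(e,g\in\cE).
\]
By Lemma~\ref{lem:stab}, each is an average of $k_0$ i.i.d.\ centered terms of norm $O(1)$. By Lemma~\ref{lem:conc}(iv), some $b\in\cB$ makes all their norms $O(\varsigma)$. Fix this $b$, and let unhatted symbols refer to its regular recursion.

The hatted variables satisfy the first equation of \eqref{eq:rec} with coefficients $b$ and with $w+o^e$ in place of $w$. Solving as in \eqref{eq:solved} and subtracting,
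\[
\hat h_e-h_e=\big(W(\hat q-q)\big)_e+a_e^*o^e+\frac1n\sum_fK_{ef}b_f\,a_e^*o^f .
\]
The last two terms form a vector of norm $O(\varsigma\sqrt n)$. Moreover $\hat q-q=\tilde D(\hat h-h)+O(\varsigma)$ entrywise, with $\tilde D$ diagonal and $\|\tilde D\|\le L$. Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:close}
\|\hat h-h\|\lesssim\varsigma\sqrt n\lesssim\e^{3/2}\sqrt{|I|}.
\end{equation}

{\em The mismatch is small.} By \eqref{eq:close}, only $O(n\e)$ sites have $|\hat h_f-h_f|>\e$. At any other site with $\iota_f(x_f+h_f)<1$, no break point lies within $2\e$ of $x_f+h_f$, so $|\hat b_f-d_f|\le2L\e$. Hence $n^{-1}\sum_{f\prec e}|\hat b_f-d_f|\lesssim\e+\pi_e$. Together with the choice of $b$, this gives $m_e\lesssim\e+\pi_e$. By \eqref{eq:net}, $\mu_e\lesssim\e+\av{\pi_e}$.

This last inequality concerns only deterministic numbers attached to a member of $\cB$, so it does not matter that $b$ was selected using $A$. Since $\tau_f\ge\tau_0$, we have $\E\iota_f(x_f+\tau_fZ)\lesssim\e$. Lemma~\ref{lem:main}(a) and the Cauchy--Schwarz inequality now give
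\[
\mu_e\lesssim\e+\frac1n\sum_{f\prec e}\bo_f^2\mu_f .
\]
Since $\sum_f\bo_f^2\lesssim n$, Lemma~\ref{lem:gron} gives $\max_e\mu_e\lesssim\e$.

By Lemma~\ref{lem:main}(b) and \eqref{eq:data}, the average loss of the regular recursion on $S$ is within $O(\e)$ of the SE prediction. It is also within $O(\e)$ of the average loss of Algorithm~\ref{alg}. This follows from the PL(2) property, the Cauchy--Schwarz inequality, \eqref{eq:close}, and $\sum_{e\in S}(x_e^2+h_e^2)\lesssim|I|$. \qed

\subsection{Proof of Theorem \ref{thm:adv}}

\textbf{(a)} There are at most $(T+1)^{TP^2}$ schedules. A fusion center schedule is determined by a sequence of at most $3PT$ operations, each a fetch, an update, or a post by one processor. So there are at most $(3P+1)^{3PT}$ of these. Apply Theorem~\ref{thm:main} with $\tau_0=\sigma_w$ and take a union bound.

\medskip\noindent\textbf{(b)} The SE prediction is zero for every schedule. The first messages are $r_p^1=A_p\mathbf 1=\sqrt{N/(nP)}\,\mathsf g_p$, where the $\mathsf g_p$ are independent standard Gaussian vectors in $\R^n$. Let all first updates use version $0$ of every message. Let update $(p,2)$ use version $1$ from a set $U_p$ of other processors, and version $0$ from the remaining others. Then
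\[
x_p^2=\mathbf 1+A_p^*\Big(y-r_p^1-\sum_{u\in U_p}r_u^1\Big).
\]
So the average loss is a term that does not depend on the sets $U_p$, minus $(nP)^{-1}\sum_p\sum_{u\in U_p}\mathsf g_p^*\mathsf g_u$.

The two choices $U_p^\pm=\{u\ne p:\pm\mathsf g_p^*\mathsf g_u>0\}$ give losses that differ by $(nP)^{-1}\sum_{p\ne u}|\mathsf g_p^*\mathsf g_u|$. The sum has mean at least $cP^2\sqrt n$. Its variance is at most $CP^3n$, because terms with disjoint pairs of indices are independent. By Chebyshev's inequality, with probability at least $1-C/P$ one of the two losses has absolute value at least $cP/\sqrt n$.

For the fusion center, put $\mathsf g=\sum_{p\le P/2}\mathsf g_p$ and $U^\pm=\{u>P/2:\pm\mathsf g^*\mathsf g_u>0\}$. After the first updates, the processors in $U^\pm$ post, the processors $p\le P/2$ fetch, and then all processors update. The two losses differ by $(nP)^{-1}\|\mathsf g\|\sum_{u>P/2}|Z_u|$, where the $Z_u=\mathsf g^*\mathsf g_u/\|\mathsf g\|$ are i.i.d.\ standard normal. By Chebyshev's inequality, this is at least $c\sqrt{P/n}$ with probability at least $1-C/P-C/n$. \qed

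\section{Proof of Lemma \ref{lem:main}}\label{sec:mainproof}

All pointwise bounds in this section are on $\Omega$. For a vector field $u=u(A)\in\R^n$, let $\dv_iu=n^{-1}\sum_\alpha\partial_{\alpha i}u_\alpha$. For locally Lipschitz $u$ and scalar $\lambda$, Gaussian integration by parts in column $i$ gives
\begin{equation}\label{eq:ibp}
\av{\lambda\,(a_i^*u-\dv_iu)}=\frac1n\,\E\sum_\alpha u_\alpha\,\partial_{\alpha i}(\chi\lambda).
\end{equation}
The feedback that is left after the Onsager correction will be described by the strictly lower triangular matrix
\begin{equation}\label{eq:Lambda}
\Lambda=M-K+\frac1nKHK=\frac1nK(HK-BM),\qquad\text{where}\quad H=Y\circ\Gamma .
\end{equation}
Steps 1 and 2 show that its entries are small. Steps 3 and 4 deduce the lemma.

\subsection{Step 1: Showing two identities for the response}

We claim that, for locally Lipschitz $\lambda$,
\begin{align}
\big|\av{\lambda\,(G-\Id-\Lambda Y^\circ)_{eg}}\big|&\lesssim\rho|\lambda\omega_i|_1+n^{-1}|\nabla\lambda|_1&&(e,g\in\cE_i),\label{eq:I1}\\
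\big|\av{\lambda\,(HK-Y^\circ(M-\Lambda))_{fg}}\big|&\lesssim\rho|\lambda\omega_i|_1+n^{-1}|\nabla\lambda|_1&&(f\in\cE_i,\ g\in\cE).\label{eq:I2}
\end{align}

For \eqref{eq:I1}, take $u=\sum_fK_{ef}Y_{fg}a_f$, which has norm $O(1)$. Since $G=\Id+WY$,
\[
(G-\Id)_{eg}=(MY^\circ)_{eg}-a_i^*u .
\]
Using \eqref{eq:dY}, we split $\dv_iu$ into four parts.

({\em i}) Differentiating $a_f$ gives $(KY^\circ)_{eg}$.

({\em ii}) We have $\partial_{\alpha i}\Gamma_{kl}=\mathbf 1\{k\in\cE_i\}\sA_{\alpha l}+\sA_{\alpha k}\mathbf 1\{l\in\cE_i\}$. So the term containing $\dot\Gamma$ gives
\[
-\frac1n\sum_{f,k,l}K_{ef}Y_{fk}K_{kl}Y_{lg}\big(\mathbf 1\{k\in\cE_i\}\Gamma_{fl}+\Gamma_{fk}\mathbf 1\{l\in\cE_i\}\big).
\]
For each $k\in\cE_i$, the first sum pairs $\Gamma$ with the vectors $(K_{ef}Y_{fk})_f$ and $(K_{kl}Y_{lg})_l$, which have bounded norm. It therefore contributes $O(1/n)$. The second sum contributes $-(KHKY^\circ)_{eg}/n$.

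({\em iii}) Two terms contain $\dot K$, one from the factor $K_{ef}$ and one from \eqref{eq:dY}. By \eqref{eq:loc}, both are bounded by $Cn^{-3/2}\sum_\alpha\|\partial_{\alpha i}h\|\lesssim\omega_i/\sqrt n$.

({\em iv}) Let $\Phi=\sA\diag(K_{e\cdot})(\Id+YW)$, so that $\|\Phi\|\lesssim1$. The term containing $\dot D$ satisfies
\[
\frac1n\Big|\sum_{\alpha,k}\Phi_{\alpha k}G_{kg}\,\partial_{\alpha i}d_k\Big|
\le\frac{L_2}n\Big(\sum_{\alpha,k}\Phi_{\alpha k}^2G_{kg}^2\Big)^{1/2}\Big(\sum_\alpha\|\partial_{\alpha i}h\|^2\Big)^{1/2}\lesssim\rho\omega_i .
\]

Altogether $\dv_iu=((M-\Lambda)Y^\circ)_{eg}+O(\rho\omega_i)$, and \eqref{eq:ibp} gives \eqref{eq:I1}.

For \eqref{eq:I2}, take $u=\sum_eY_{fe}K_{eg}a_e$, so that $\|u\|\lesssim1$ and $(HK)_{fg}=a_i^*u$. Part ({\em i}) is now $(Y^\circ K)_{fg}$. Part ({\em ii}) is
\[
-\frac1n\sum_{k,l,e}Y_{fk}K_{kl}Y_{le}K_{eg}\big(\mathbf 1\{k\in\cE_i\}\Gamma_{le}+\Gamma_{ke}\mathbf 1\{l\in\cE_i\}\big)=-\frac1n(Y^\circ KHK)_{fg}+O(1/n).
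\]
Part ({\em iii}) is bounded as before. So is part ({\em iv}), with $\Phi=\sA\diag(K_{\cdot g})G^*$ and with $(\Id+YW)_{fk}$ in place of $G_{kg}$. Thus $\dv_iu=(Y^\circ(M-\Lambda))_{fg}+O(\rho\omega_i)$, which proves \eqref{eq:I2}.

\subsection{Step 2: Showing that the feedback is small}

We prove that, for all sites $e$,
\begin{equation}\label{eq:small}
\max_g|\Lambda_{eg}|_2\lesssim\rho+\mu_e .
\end{equation}
Since $\sum_{f,k}|H_{fk}|\le\|Y\|_F\|\Gamma\|_F\lesssim n$, the entries of $\Lambda$ are bounded. By Lemma~\ref{lem:der},
\[
|\dot\Lambda_{eg}|\lesssim\max_{f,k}|\dot K_{fk}|+\frac1n\big(\|\dot Y\|_F\|\Gamma\|_F+\|Y\|_F\|\dot\Gamma\|_F\big)\lesssim L_2\|V\|_F .
\]
So \eqref{eq:conc} gives $|\Lambda_{eg}-\av{\Lambda_{eg}}|_2\lesssim\rho$, and it remains to bound the mean.

Start from the second expression in \eqref{eq:Lambda}. Apply \eqref{eq:I2} with $\lambda=K_{ef}$ to replace $HK$ by $Y^\circ(M-\Lambda)$. In the product $KY^\circ M$, write $Y^\circ=D+D(G^\circ-\Id)$. Then apply \eqref{eq:I1} with $\lambda=K_{ef}d_f$ to replace $G^\circ-\Id$ by $\Lambda^\circ Y^\circ$. Both weights $\lambda$ are bounded and have gradient $O(L_2\sqrt n)$. Since $\sum_i\omega_i\lesssim n$, we obtain
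\[
\av{\Lambda_{eg}}=\frac1n\av{\big(K(D-B)M+KD\Lambda^\circ Y^\circ M-KY^\circ\Lambda\big)_{eg}}+O(\rho).
\]
The first term is $\av{((\Id+KB/n)\Theta)_{eg}}=O(\mu_e)$. By triangularity, the other two involve only rows $f\prec e$ of $\Lambda$. They use $O(1)$ entries from each such row, with bounded coefficients. Hence
\[
\max_g|\Lambda_{eg}|_2\lesssim\rho+\mu_e+\frac1n\sum_{f\prec e}\max_g|\Lambda_{fg}|_2 ,
\]
and Lemma~\ref{lem:gron} gives \eqref{eq:small}.

\subsection{Step 3: Showing an approximate Stein identity}

Put $\Sigma_{ef}=(z^e)^*z^f/n$. By Lemmas~\ref{lem:stab} and~\ref{lem:der}, $\Sigma_{ef}$ and its gradient are $O(1)$. Let $\tilde\gamma_f$ be the norm of row $f$ of $GR$, and let $\gamma_f=|\tilde\gamma_f|_2$. Then $\sum_f\gamma_f^2\lesssim1$, because $\|GR\|_F\lesssim1$. We claim that, for all $e\in\cE$ and $f\in\cE_i$,
\begin{align}
\dv_iz^e&=-\sum_{g\in\cE_i}(M-\Lambda)_{eg}q_g+O(\omega_i/\sqrt n),\label{eq:divz}\\
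\frac1n\sum_\alpha z_\alpha^e\,\partial_{\alpha i}h_f&=\sum_{g\in\cE_i}G_{fg}\Sigma_{eg}+O(\omega_i/\sqrt n+\tilde\gamma_f).\label{eq:zdh}
\end{align}

Let $\Psi=\sA\diag(K_{e\cdot})Y$, so that $\|\Psi\|\lesssim1$. By \eqref{eq:dh} and \eqref{eq:entry},
\[
\partial_{\alpha i}z_\alpha^e=-\zeta_e+\sum_k\Psi_{\alpha k}\sA_{\alpha k}\zeta_k-\sum_{g\in\cE_i}\Psi_{\alpha g}z_\alpha^g+\sum_k\Psi'_{\alpha k}\,\partial_{\alpha i}b_k,
\]
where $\Psi'_{\alpha k}=K_{ek}z_\alpha^k/n-(\Psi R)_{\alpha k}$ satisfies $\|\Psi'\|_F\lesssim1$. Now average over $\alpha$. The first two terms give $\sum_{g\in\cE_i}(-K+KHK/n)_{eg}q_g$. By the Cauchy--Schwarz inequality and \eqref{eq:loc}, the third gives $O(n^{-1/2})$ and the fourth gives $O(\omega_i/\sqrt n)$. This is \eqref{eq:divz}.

The left side of \eqref{eq:zdh} is $\dot h_f$ for the direction $V$ whose only nonzero column is $v_i=z^e/n$. For this direction, $\xi_g=\Sigma_{eg}\mathbf 1\{g\in\cE_i\}$ and $\xi'_k=-\zeta_ka_k^*z^e/n$, so $\|\xi'\|\lesssim\omega_i/\sqrt n$. Also $\|\dot b\|\lesssim1$ by \eqref{eq:lip}. Thus \eqref{eq:dh} gives \eqref{eq:zdh}.

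Next we show that
\begin{equation}\label{eq:mom}
|\omega_i|_4\lesssim\bo_i .
\end{equation}
For $e\in\cE_i$, apply \eqref{eq:ibp} with $\lambda=1$ and $u=z^e$. By \eqref{eq:divz} and $\omega_i\lesssim\sqrt n$, we get $\av{h_e}=\sum_{g\in\cE_i}\av{\Lambda_{eg}q_g}+O(1)$. Moreover $|h_e-\av{h_e}|_4\lesssim1$ by \eqref{eq:lip} and \eqref{eq:conc}. Since $\Lambda$ is strictly lower triangular with bounded entries,
\[
|h_e|_4\lesssim\bo_i+\sum_{g\in\cE_i,\ g\prec e}|h_g|_4 .
\]
Induction over the at most $T+1$ sites of $\cE_i$ gives \eqref{eq:mom}.

Now let $f\in\cE_i$, and let $\psi$ have a locally Lipschitz derivative and satisfy
\begin{equation}\label{eq:class}
|\psi(s)|+|\psi'(s)|\lesssim\bo_i+|s|,\qquad|\psi''(s)|\lesssim L_2(\bo_i+|s|)^2 .
\end{equation}
Apply \eqref{eq:ibp} with $\lambda=\psi(h_f)$ and $u=z^e$, and insert \eqref{eq:divz} and \eqref{eq:zdh}. The resulting errors are bounded by H\"older's inequality and \eqref{eq:mom}, as follows.
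\begin{itemize}
\item The two remainders and the derivative of $\chi$ contribute $O(\bo_i^2/\sqrt n+\bo_i\gamma_f)$.
\item The terms $\av{\psi(h_f)\Lambda_{eg}q_g}$ are $O(\bo_i^2(\rho+\mu_e))$ by \eqref{eq:small}.
\item Replacing $G_{fg}$ by $\Id_{fg}$ costs $O(\bo_i^2(\rho+\mu_f))$. Here we use \eqref{eq:small}, and \eqref{eq:I1} with $\lambda=\psi'(h_f)\Sigma_{eg}$. This weight satisfies $|\lambda|\lesssim\omega_i$ and $\|\nabla\lambda\|\lesssim L_2\sqrt n\,\omega_i^2$.
\end{itemize}
We conclude that, for all $e\in\cE$ and $f\in\cE_i$,
\begin{equation}\label{eq:stein}
\bigg|\Big\langle\psi(h_f)\Big(a_i^*z^e+\sum_{g\in\cE_i}M_{eg}q_g\Big)-\psi'(h_f)\Sigma_{ef}\Big\rangle\bigg|\lesssim\bo_i^2(\rho+\mu_e+\mu_f)+\bo_i\gamma_f .
\end{equation}

\subsection{Step 4: Showing parts (a) and (b)}

\textbf{(a)} Let $\nu_e=|\av{\Sigma_{ee}}-\tau_e^2|$ at non-initial sites, and $\nu_e=0$ at initial ones. Fix a non-initial $e$. By \eqref{eq:conc}, $|\Sigma_{ee}-\tau_e^2|_2\lesssim\nu_e+n^{-1/2}$. For $\varphi$ as in the lemma, Lemma~\ref{lem:stein} provides a solution of $\tau_e^2\psi'(s)-s\psi(s)=\varphi(s)-\E\varphi(\tau_eZ)$ that satisfies \eqref{eq:class}. When $f=e$, the factor that multiplies $\psi(h_e)$ in \eqref{eq:stein} is $h_e$. Therefore
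\begin{equation}\label{eq:almost}
\big|\av{\varphi(h_e)-\E\varphi(\tau_eZ)}\big|\lesssim\bo_e^2(\rho+\mu_e)+\bo_e(\nu_e+\gamma_e).
\end{equation}

It remains to bound $\nu_e$. Let $e_0$ be an initial site, so that $z^{e_0}=w$. For $k\in\{e_0,e\}$, the recursion \eqref{eq:rec} gives
\[
\Sigma_{ke}-\Sigma_{ke_0}=-\frac1n\sum_fM_{ef}\big(q_f\,a_f^*z^k-b_f\Sigma_{kf}\big).
\]
Apply \eqref{eq:stein} to the pair $(k,f)$ with $\psi(s)=\eta_f(x_f+s)-x_f$. If $M_{ef}=1$, the sum over $g$ in \eqref{eq:stein} equals $q_f$ for $k=e$ and zero for $k=e_0$. Since $\sum_f\bo_f^2\lesssim n$ and $\sum_f\bo_f\gamma_f\lesssim\sqrt n$, we get
\begin{equation}\label{eq:var}
\av{\Sigma_{ke}-\Sigma_{ke_0}}=\frac{\mathbf 1\{k=e\}}n\sum_fM_{ef}\av{q_f^2}-\frac1n\sum_fM_{ef}\av{(d_f-b_f)\Sigma_{kf}}+O(\rho+\mu_e).
\end{equation}
At initial sites $d_f=b_f=0$, and at all other sites $\sum_{g\in\cE_1}M_{fg}=1$. Substituting \eqref{eq:rec} for $z^f$ therefore gives
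\[
\frac1n\sum_fM_{ef}(d_f-b_f)z^f=\sum_{g\in\cE_1}\Theta_{eg}\,w-\sum_g\Theta_{eg}\Big(a_gq_g-\frac{b_g}nz^g\Big).
\]
This vector has norm $O(m_e\sqrt n)$, so the second term on the right of \eqref{eq:var} is $O(\mu_e)$. Adding \eqref{eq:var} for the two values of $k$, and using $\av1=1-O(e^{-cn})$, we find
\[
\av{\Sigma_{ee}}=\frac{\|w\|^2}n+\frac1n\sum_fM_{ef}\av{q_f^2}+O(\rho+\mu_e).
\]
At initial sites $q_f^2=x_f^2$. At the others, apply \eqref{eq:almost} to a constant multiple of $(\eta_f(x_f+s)-x_f)^2$. The result is
\[
\nu_e\lesssim\Delta_e+\rho+\mu_e+\frac1n\sum_{f\prec e}\bo_f\nu_f .
\]
Lemma~\ref{lem:gron} and the Cauchy--Schwarz inequality give $\nu_e\lesssim\Delta_e+\bar\Delta+\rho+\mu_e$. With \eqref{eq:almost}, this proves (a).

\medskip\noindent\textbf{(b)} Let $\tilde h=(\chi h_e)_{e\in S}$ and
\[
F=\frac1{|I|}\sum_{e\in S}\big(\varphi_e(\tilde h_e)-\E\varphi_e(\tau_eZ)\big).
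\]
We have $|\varphi_e'(s)|\lesssim\bo_e+|s|$. The summands are $O(n)$, and $\tilde h_e=h_e$ on $\Omega_0$. So part (a) and the Cauchy--Schwarz inequality give
\[
|\E F|\lesssim\rho+\max_e\mu_e+\bar\Delta+\Delta_S+|I|^{-1/2}.
\]
By Lemma~\ref{lem:stab} and \eqref{eq:lip}, $A\mapsto\tilde h$ is $O(\sqrt n)$-Lipschitz. By \eqref{eq:mom}, $\E\|\tilde h\|^2\lesssim|I|$. Take $r=|I|\e^2\in[2,|I|]$. Lemma~\ref{lem:conc}(i) gives $(\E\|\tilde h\|^r)^{1/r}\lesssim\sqrt{|I|}$. Since $\|\nabla F\|\lesssim\sqrt n\,(\sqrt{|I|}+\|\tilde h\|)/|I|$, the same lemma gives
\[
(\E|F-\E F|^r)^{1/r}\lesssim\sqrt{r/|I|}=\e .
\]
By Markov's inequality, $\|\tilde h\|\lesssim\sqrt{|I|}$ and $|F-\E F|\lesssim\e$ with probability at least $1-2e^{-r}$. Intersecting this event with $\{A\in\Omega_0\}$ proves (b). \qed

\appendix
\section{Concentration Lemmas}

\begin{applem}[\cite{Pis86,Ver,BLM}]\label{lem:conc}
\leavevmode
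\begin{enumerate}
\item[(i)] Let $A$ be as in (A1). Then $\PP(\|A\|>2+\delta^{-1/2})\le e^{-n/2}$. If $F$ is $\ell$-Lipschitz in Frobenius norm, then $\PP(|F-\E F|>s)\le2e^{-ns^2/(2\ell^2)}$, and for $r\ge2$,
\[
(\E|F-\E F|^r)^{1/r}\le C\sqrt{r/n}\,(\E\|\nabla F\|^r)^{1/r}.
\]
\item[(ii)] (Hanson--Wright) If $\mathsf g_1,\dots,\mathsf g_n$ are independent standard Gaussian vectors and $\|Q\|_F\lesssim1$, then $\PP(|\sum_\alpha(\mathsf g_\alpha^*Q\mathsf g_\alpha-\operatorname{tr}Q)|>ns)\le2e^{-cn\min(s,s^2)}$.
\item[(iii)] (Bernstein) Let $U$ be an average of $k$ independent centered variables with sub-exponential norms $O(1)$. Then $\PP(|U|>s)\le2e^{-ck\min(s,s^2)}$, and $(\E|U|^r)^{1/r}\lesssim\sqrt{r/k}+r/k$ for $r\ge2$.
\item[(iv)] (Bounded differences) Let $U$ be an average of $k$ independent centered Euclidean vectors of norm at most one. Then $\PP(\|U\|>(1+s)/\sqrt k)\le e^{-s^2/2}$.
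\end{enumerate}
\end{applem}

\section{Analytic Lemmas}

\begin{applem}[Discrete Gr\"onwall inequality]\label{lem:gron}
If nonnegative numbers satisfy $u_e\le v_e+\sum_{f\prec e}\lambda_fu_f$ for all $e$, then $u_e\le v_e+\exp(\sum_f\lambda_f)\sum_{f\prec e}\lambda_fv_f$.
\end{applem}

\begin{proof}
By induction, $\sum_{f\prec e}\lambda_fu_f\le\sum_{f\prec e}\lambda_fv_f\prod_{f\prec g\prec e}(1+\lambda_g)$.
\end{proof}

\begin{applem}[Stein's equation]\label{lem:stein}
Let $\tau\in[\tau_0,C]$ and $\omega,L_2\ge1$. Let $\varphi$ be locally Lipschitz, and suppose that either $|\varphi'(s)|\le\omega+|s|$, or $|\varphi|\le1$ and $|\varphi'|\le L_2$. Then $\tau^2\psi'(s)-s\psi(s)=\varphi(s)-\E\varphi(\tau Z)$ has a solution with
\[
|\psi(s)|+|\psi'(s)|\lesssim\omega+|s|,\qquad|\psi''(s)|\lesssim L_2(\omega+|s|)^2 .
\]
\end{applem}

\begin{proof}
In the first case, put $U_t=ts+\sqrt{1-t^2}\,\tau Z$. The Ornstein--Uhlenbeck representation of the solution and Gaussian integration by parts give
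\[
\psi(s)=-\int_0^1\E\varphi'(U_t)\,dt,\qquad\psi'(s)=-\int_0^1\frac{t}{\tau\sqrt{1-t^2}}\,\E[Z\varphi'(U_t)]\,dt .
\]
The first bound follows. In the second case, the classical solution satisfies $|\psi|+|\psi'|\lesssim1$ \cite[Lemma 2.4]{CGS}. In both cases, the identity $\tau^2\psi''=\varphi'+\psi+s\psi'$ gives the bound on $\psi''$.
\end{proof}

\end{document}
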